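# A Short Proof of the $O(n\log d)$ Bound for Bregman Projections onto the Permutahedron

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim and Wright (2016) proved that the projection onto the permutahedron of a vector with $n$ entries and $d\ge2$ distinct values can be computed in $O(n\log d)$ time, for every uniformly separable Bregman divergence whose pooled values can be updated incrementally. We give a direct proof, with no reduction to isotonic optimization. It checks that clipping two partial solutions at a common threshold preserves three elementary conditions, which together imply optimality. The only results it quotes are the rearrangement inequality and linear-time selection. The same conditions give the bound for signed permutahedra when the generating function is also even. Without the incremental assumption, they give $\epsilon$-close dual solutions from a known bounding interval.

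## 1 Introduction

The permutahedron $\mathcal{PH}(c)$ is the convex hull of the vectors obtained by permuting the entries of $c\in\mathbb R^n$. Projections onto it arise in first-order methods over rankings, subsets of fixed size and probability vectors. In the last two cases $c$ has only two distinct values, and sorting the point to be projected is wasteful. Lim and Wright (2016, Theorem 5.9) showed that for incremental uniformly separable divergences, $O(n\log d)$ time suffices when $c$ has $d$ distinct values. We reprove this as Theorem 4.3.

**Earlier work.** The proof of Lim and Wright has several layers. They show that the projection is ordered like the input, describe the feasible set by prefix inequalities, and dualize to an isotonic problem. They justify their algorithm `MergeAndPool` by comparing each merge with a run of Pool Adjacent Violators (PAV), which relies on the correctness of PAV and on an averaging lemma for pooled values. Finally, they argue that partially sorted and fully sorted inputs give the same result. Later treatments keep the isotonic reduction (Blondel et al., 2020; Moondra et al., 2021).

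Vidal et al. (2014) used a closely related recursion for resource allocation with $m$ nested constraints, and obtained $O(n\log m)$ time for quadratic costs. Their proof uses the polymatroid greedy algorithm and a proximity theorem. Vidal et al. (2019) treat a more general problem by an exchange argument on KKT multipliers.

**Our approach.** The algorithm below is essentially `MergeAndPool` written recursively; the contribution is the proof. A merge moves mass from larger coordinates to smaller ones, so it stays in the permutahedron by convexity and symmetry alone. It changes the gradient by monotone clipping, which preserves the remaining optimality conditions. One induction, carried out on the unsorted input, therefore replaces all of the layers above.

The ingredients are classical. The optimality conditions are a form of the level-set conditions for base polytopes (Fujishige, 1980; Groenevelt, 1991). The transfers of mass come from majorization theory (Hardy et al., 1952). The use of order-preserving maps to retain optimality conditions has an analogue in Yu (2013). The median search goes back to Brucker (1984) and is also used by Lim and Wright.

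## 2 Preliminaries

Let $\phi$ be continuous and strictly convex on an interval $D$, and differentiable in its interior. The entries of $c$ lie in $D$, and those of $z$ lie in its interior. The *projection* of $z$ is the minimizer over $x\in\mathcal{PH}(c)$ of
$$\Delta_\phi(x,z)=\sum_{i=1}^n\big(\phi(x_i)-\phi(z_i)-\phi'(z_i)(x_i-z_i)\big).$$
We assume $c_1\ge\dots\ge c_n$. If necessary, a balanced search tree on the $d$ distinct values sorts $c$ in $O(n\log d)$ time. The vector $z$ is not sorted.

At an endpoint of $D$, the symbol $\phi'$ denotes the one-sided derivative, which may be infinite. This covers relative entropy on the simplex. Define
$$h_i(t)=(\phi')^{-1}\big(\phi'(z_i)+t\big)$$
whenever the argument lies in the range of $\phi'$, which is an interval of $[-\infty,\infty]$. Each $h_i$ is continuous and strictly increasing. The equations $x_i=h_i(y_i)$ say that $y$ is the gradient of $\Delta_\phi(\cdot,z)$ at $x$. Arithmetic, comparisons and evaluations of $\phi'$ and its inverse have unit cost.

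The *pooled value* $\texttt{PoolV}(S)$ of a nonempty index set $S$ is the solution $t$ of
$$\sum_{i\in S}\big(h_i(t)-c_i\big)=0.\tag{1}$$
The divergence is *incremental* if this value is available from a record of $S$ that can be updated in $O(k)$ time when $k$ indices are inserted. An update can be undone at the same cost by restoring the overwritten memory, so we need no other operations. For squared Euclidean distance the pooled value is $\sum_S(c_i-z_i)/|S|$, and for relative entropy it is $\log(\sum_Sc_i/\sum_Sz_i)$. Both are incremental.

We use two standard results.

- **Rearrangement** (Hardy et al., 1952). If $y\in\mathbb R^n$ and $c_i>c_j$ implies $y_i\le y_j$, then $\langle y,v\rangle\ge\langle y,c\rangle$ for every permutation $v$ of $c$.
- **Selection** (Blum et al., 1973). The $k$th largest of $m$ numbers can be found, and the numbers partitioned around it, in $O(m)$ worst-case time.

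The proofs for the following sections are collected in Appendix A.

## 3 Certificates of Optimality

**Definition 3.1.** Let $I\subseteq[n]$. A vector $y\in[-\infty,\infty]^I$ is a *certificate for $I$* if the numbers $x_i=h_i(y_i)$ are defined and the following conditions hold.

- **(F)** Feasibility: $x\in\mathcal{PH}(c_I)$.
- **(O)** Order: for $i,j\in I$, if $c_i>c_j$ then $y_i\le y_j$.
- **(B)** Balance: the numbers $x_i-c_i$ sum to zero over each level set $\{i\in I: y_i=t\}$.

**Lemma 3.2.** *If $y$ is a certificate for $[n]$, then $x$ is the projection of $z$ onto $\mathcal{PH}(c)$.*

A certificate also solves the problem for the *signed permutahedron*, the convex hull of all permutations of $c\ge0$ with arbitrary signs. When $\phi$ is even, we may reflect coordinates so that $z\ge0$. We then recover the truncation rule of Lim and Wright (2016, Theorem 3.3).

**Proposition 3.3.** *Suppose that $\phi$ is even, $c,z\ge0$, and $y$ is a certificate for $[n]$. The projection of $z$ onto the signed permutahedron is the coordinatewise minimum of $x$ and $z$.*

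## 4 Merging Certificates

Let $I$ be the disjoint union of nonempty sets $L$ and $R$ such that
$$c_i\ge c_j\quad\text{and}\quad z_i\ge z_j\qquad(i\in L,\ j\in R).\tag{2}$$
Suppose that $y_L$ and $y_R$ are certificates for $L$ and $R$. Write $y$ for their concatenation, and set
$$a=\min_{j\in R}y_j,\qquad b=\max_{i\in L}y_i.$$
If $a<b$, condition (O) may fail between the two sides. To repair it, we clip at a threshold $t\in[a,b]$ and measure the resulting excess of mass:
$$y_i^t=\begin{cases}\min(y_i,t),&i\in L,\\ \max(y_i,t),&i\in R,\end{cases}\qquad\quad G(t)=\sum_{i\in I}\big(h_i(y_i^t)-c_i\big).$$

**Lemma 4.1.** *If $b\le a$, then $y$ is a certificate for $I$. Otherwise $G$ is well defined and strictly increasing on $[a,b]$, it has a zero $\gamma\in(a,b)$, and $y^\gamma$ is a certificate for $I$.*

**Lemma 4.2.** *If $a<b$ and the divergence is incremental, then $\gamma$ can be found in $O(|I|)$ time.*

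These lemmas give the following recursion. It permutes $z$ in place, which is harmless because $\mathcal{PH}(c)$ is symmetric. The permutation is undone on output.

> **Algorithm 1** $\texttt{Certify}(I)$
>
> **Input:** an interval $I\subseteq[n]$.
>
> 1. If $c$ is constant on $I$, return $y_i=\phi'(c_i)-\phi'(z_i)$ for $i\in I$.
> 2. Split $I$ into a left interval $L$ and a right interval $R$, dividing the distinct values of $c_I$ between them as evenly as possible.
> 3. By selection, move the $|L|$ largest entries of $z_I$ into the positions $L$.
> 4. Set $y_L\leftarrow\texttt{Certify}(L)$ and $y_R\leftarrow\texttt{Certify}(R)$.
> 5. Return $y$ if $b\le a$, and $y^\gamma$ otherwise.

**Theorem 4.3** (Lim and Wright, 2016). *If $c$ has $d\ge2$ distinct values and the uniformly separable divergence $\Delta_\phi$ is incremental, then the projection of $z$ onto $\mathcal{PH}(c)$ can be computed deterministically in $O(n\log d)$ time.*

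For $d=1$ the projection is $c$. By Proposition 3.3, when $\phi$ is even the signed permutahedron requires only $O(n)$ further work.

## 5 Approximate Solutions for General Divergences

Let $x^*$ be the projection. We call the gradient $y^*$, with $y_i^*=\phi'(x_i^*)-\phi'(z_i)$, the *dual solution*. When pooled values are unavailable, we follow Lim and Wright in running the recursion on a grid.

**Theorem 5.1.** *Let $\phi$ be as in Section 2, not necessarily incremental, and let $d\ge2$. Given $\epsilon>0$ and an interval $[\ell,\ell+U]$ containing all entries of $y^*$, we can compute $\hat y$ with $\|\hat y-y^*\|_\infty<\epsilon$ in $O(n\log d\,\log(2+U/\epsilon))$ time.*

## A Proofs

### A.1 Proofs for Section 3

*Proof of Lemma 3.2.* If $c$ is constant, (F) suffices. Otherwise $y$ is finite. Indeed, on the level set $\{y_i=-\infty\}$ every $x_i$ is the lower endpoint of $D$, and by (B) so is every $c_i$. This set therefore omits the index $1$, and (O) forces it to be empty. The case of $+\infty$ is symmetric.

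For $v\in\mathcal{PH}(c)$, rearrangement with (O), followed by (B), gives
$$\langle y,v\rangle\ge\langle y,c\rangle=\langle y,x\rangle.$$
Since $y$ is the gradient at $x$, strict convexity gives, for $v\ne x$,
$$\Delta_\phi(v,z)>\Delta_\phi(x,z)+\langle y,v-x\rangle\ge\Delta_\phi(x,z).\tag{3}$$
By (F), $x$ is the projection. □

*Proof of Proposition 3.3.* The gradient at $x'=\min(x,z)$ is $y'=\min(y,0)$, which is finite because $0\le x'\le z$. As $0\le x'\le x$, the point $x'$ is a convex combination of sign changes of $x$, so it is feasible. For any signed permutation $v$ of $c$,
$$\langle y',v\rangle\ge\langle y',|v|\rangle\ge\langle y',c\rangle=\langle y',x\rangle=\langle y',x'\rangle.$$
The four steps use, in turn, $y'\le0$, rearrangement with (O), condition (B), and the fact that $y'_i=0$ wherever $x'_i\ne x_i$. We conclude as in (3). □

### A.2 Proofs for Section 4

*Proof of Lemma 4.1.* The point $x$ with $x_i=h_i(y_i)$ lies in $\mathcal{PH}(c_L)\times\mathcal{PH}(c_R)\subseteq\mathcal{PH}(c_I)$. Concatenation also preserves (B), and it preserves (O) if $b\le a$.

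Now let $a<b$, and choose $p\in L$ and $q\in R$ with $y_p=b$ and $y_q=a$. If $i\in L$ and $a\le t<y_i$, then (2) gives
$$\phi'(x_q)=\phi'(z_q)+a\le\phi'(z_i)+t\le\phi'(x_i),$$
so $h_i(t)$ is defined. The argument for $R$ is symmetric. Thus $G$ is defined and continuous on $[a,b]$. All its terms are nondecreasing, and the $p$th is strictly increasing. Clipping at $a$ raises no coordinate and lowers the $p$th, so $G(a)<\sum_I(x_i-c_i)=0$. Likewise $G(b)>0$. Hence $G$ has a zero $\gamma\in(a,b)$.

Put $x'_i=h_i(y^\gamma_i)$. We check the three conditions.

**(O)** Clipping is nondecreasing on each side, and $y_i^\gamma\le\gamma\le y_j^\gamma$ for $i\in L$ and $j\in R$.

**(B)** A level set of $y^\gamma$ at a value other than $\gamma$ is an unchanged level set of $y_L$ or $y_R$, so it is balanced. The level set at $\gamma$ is then balanced because $G(\gamma)=0$.

**(F)** If $x_i>x'_i$ and $x_j<x'_j$, then $i\in L$, $j\in R$, and both were clipped. By (2),
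$$x_i>x'_i=h_i(\gamma)\ \ge\ h_j(\gamma)=x'_j>x_j.\tag{4}$$
The vectors $x$ and $x'$ have equal sums, so such a pair exists unless $x=x'$. Transfer mass from coordinate $i$ to coordinate $j$ until one of them reaches its value in $x'$. By (4), the new vector lies on the segment between the old vector and its image under swapping $i$ and $j$. It is therefore in $\mathcal{PH}(c_I)$. No coordinate passes its target, so the step can be repeated, and we reach $x'$ after at most $|I|$ transfers. □

*Proof of Lemma 4.2.* For $a\le\alpha\le\beta\le b$, let
$$P(\alpha,\beta)=\{i\in L:y_i\ge\beta\}\cup\{j\in R:y_j\le\alpha\},\qquad Q(\alpha,\beta)=\{i\in I:\alpha<y_i<\beta\}.$$
The set $P(\alpha,\beta)$ is nonempty, since it contains $p$ and $q$. If $Q(\alpha,\beta)$ is empty, then
$$G(t)=\sum_{i\in P(\alpha,\beta)}\big(h_i(t)-c_i\big)\qquad(\alpha\le t\le\beta).\tag{5}$$
Indeed, $y^t_i=t$ on $P(\alpha,\beta)$. The other indices form unchanged level sets of $y_L$ and $y_R$, which contribute zero by (B). Taking $\alpha=\beta=\tau$ and comparing (5) with (1), we obtain
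$$\tau\le\gamma\iff G(\tau)\le0\iff\tau\le\texttt{PoolV}(P(\tau,\tau)).\tag{6}$$

Start with $[\alpha,\beta]=[a,b]$. While $Q=Q(\alpha,\beta)$ is nonempty, select a median entry $\tau$ of $y_Q$ and apply test (6). Set $\alpha\leftarrow\tau$ if $\tau\le\gamma$, and $\beta\leftarrow\tau$ otherwise. This keeps $\gamma\in[\alpha,\beta]$ and removes at least half of $Q$. When $Q$ is empty, (5) gives $\gamma=\texttt{PoolV}(P(\alpha,\beta))$.

Throughout, keep a list of $Q$ and the record of $P(\alpha,\beta)$, both built initially in $O(|I|)$ time. The set $P(\tau,\tau)$ is obtained from $P(\alpha,\beta)$ by inserting members of $Q$, and we undo these insertions after the test. The next $P(\alpha,\beta)$ is also obtained by inserting members of $Q$. Each round thus costs $O(|Q|)$, and these costs sum to $O(|I|)$. □

*Proof of Theorem 4.3.* Step 1 of Algorithm 1 returns a certificate, since it gives $x=c_I$ and (O) is vacuous. Step 3 establishes (2). The recursive calls preserve (2), since they permute $z$ only within $L$ and within $R$. By Lemma 4.1 and induction, $\texttt{Certify}([n])$ returns a certificate $y$. By Lemma 3.2, the projection has entries $h_i(y_i)$.

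By selection and Lemma 4.2, a call on $I$ takes $O(|I|)$ time apart from its recursive calls. The intervals at each depth are disjoint, and the depth is at most $\lceil\log_2d\rceil$. The total time is $O(n\log d)$. □

### A.3 Proof for Section 5

*Proof of Theorem 5.1.* Take the grid of points $\ell+k\epsilon$, $k\in\mathbb Z$, in $[\ell,\ell+U]$. Let $\rho(t)$ be the largest grid point that is at most $t$, or $-\infty$ if there is none. The correctness of Algorithm 1 does not depend on the incremental assumption, so its exact output is $y^*$. We simulate it while storing only the values $\rho(y_i)$, and return $\hat y=\rho(y^*)$. In step 1 these values are found by binary search. Since $\rho$ is nondecreasing, it commutes with minima and maxima. In step 5 we therefore know $\rho(a)$ and $\rho(b)$, and need only $\rho(\gamma)$.

If $\rho(b)\le\rho(a)$, then either no clipping occurs or $\rho(a)=\rho(\gamma)=\rho(b)$. In both cases the stored values are unchanged.

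Otherwise $a<b$, and the grid points in $(a,b]$ are exactly those in $(\rho(a),\rho(b)]$. The value $\rho(\gamma)$ is the largest such point $\tau$ with $G(\tau)\le0$, or $\rho(a)$ if there is none. As in (5), condition (B) shows that $G(\tau)$ is the sum of $h_i(\tau)-c_i$ over
$$\{i\in L:y_i\ge\tau\}\cup\{j\in R:y_j<\tau\}.$$
Because $\tau$ is a grid point, the stored values determine this set. Binary search thus finds $\rho(\gamma)$ in $O(|I|\log(2+U/\epsilon))$ time. Summing over the recursion gives the bound. □
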